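# Fourier transform MCMC and the critical decay of characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier transform MCMC computes expectations under a distribution by running a Markov chain on the modulus of its characteristic function. We ask how fast this function must decay to guarantee that the chain is geometrically ergodic, and we answer the question for the classical classes of infinitely divisible laws. Exponential decay is not enough. For self-decomposable laws, in any dimension and without moment assumptions, decay like $\exp(-c|u|^{4/3}\log^{1/3}|u|)$ makes the Metropolis-Hastings random walk geometrically ergodic, and no slower rate does. For the type G, Goldie-Steutel-Bondesson and Thorin classes, the critical exponents are $|u|^{4/3}\log^{-1/3}|u|$, $|u|^{6/5}$ and $|u|\log^{1/2}|u|$. For general infinitely divisible laws, and for the Langevin algorithm in each of these classes, nothing short of Gaussian decay suffices. For jump diffusions, we show that a bound $\kappa$ on the ratio of jump variance to diffusion variance controls the spectral gap exactly when $\kappa<4.603\ldots$. For $\kappa<1.643\ldots$, which goes beyond log-concavity, the gap has the optimal order $1/d$.

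## Introduction

Many distributions used in finance and statistics have an explicit characteristic function and no tractable density. The marginals of Lévy processes are the main examples. To integrate with respect to such a distribution $\pi$, Belomestny and Iosipoi (2019) proposed to run a Markov chain with target $p\propto|\mathcal F[\pi]|$ and to apply Parseval's formula. The tails of $p$ reflect the smoothness of $\pi$, so this chain can be geometrically ergodic even if $\pi$ is heavy tailed. They gave sufficient conditions for the Metropolis-Hastings random walk (MHRW) when $\pi$ is elliptically contoured $\alpha$-stable with $\alpha>1$, or when its Lévy density has a scaling limit at the origin. They also treated the Metropolis-adjusted Langevin algorithm (MALA) when $\pi$ has a Gaussian component and three moments.

This raises the question of whether smoothness alone is enough. Does some rate of decay of $|\mathcal F[\pi]|$ force the chain to be geometrically ergodic?

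For a general target no such rate exists. Exponential tails are essentially necessary, but the sufficient conditions concern the gradient of the log-density, see Mengersen and Tweedie (1996) and Jarner and Hansen (2000). More recent results start from an isoperimetric or Poincaré inequality, see Andrieu et al. (2024) and Liu and Tong (2026), or from convexity at infinity, see Durmus and Moulines (2022). These works do not say when a characteristic function has the required properties.

We show that for infinitely divisible laws a critical rate does exist, and we determine it up to a constant factor in the exponent (Propositions 2 and 3). The idea is that if $-\log|\mathcal F[\pi]|$ has a small slope at one frequency, then there are few jumps below the corresponding scale. This limits the decay at a much higher frequency, and balancing the two frequencies gives the critical rate. Sharpness is shown with lacunary Lévy measures, a device that goes back at least to Orey (1968).

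The paper is organised as follows. Section 1 introduces the classes of laws, and Section 2 collects bounds on spectral gaps. The critical rates are established in Section 3. Section 4 studies the speed of convergence for jump diffusions. Section 5 contains examples, and Section 6 describes what remains open.

## 1. General framework

Let $\pi$ be an infinitely divisible law on $\mathbb R^d$ with Gaussian covariance $\Sigma$ and Lévy measure $\nu$. No symmetry or moments are assumed. We have $|\mathcal F[\pi]|=e^{-\psi}$, where
$$
\psi(u)=\tfrac12u^\top\Sigma u+\psi_0(u),\qquad \psi_0(u)=\int(1-\cos x^\top u)\,\nu(dx).
$$
When $e^{-\psi}$ is integrable, $p$ denotes the density proportional to it. By dominated convergence,
$$
\omega(s):=\sup_{|u|\le s}\psi_0(u)=o(s^2),\qquad s\to\infty. \tag{1}
$$
Moreover,
$$
\psi(u+z)+\psi(u-z)-2\psi(u)=z^\top\Sigma z+2\int\cos(x^\top u)(1-\cos x^\top z)\,\nu(dx)\le2\psi(z). \tag{2}
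$$

For a unit vector $e$, let $\nu_e$ be the image of $\nu$ under $x\mapsto|e^\top x|$, restricted to $(0,\infty)$. We write ID for the class of all infinitely divisible laws. The other four classes below are defined by requiring every $\nu_e$ to have a density $n_e$ with the stated property. Here CM means completely monotone.

| Class | Condition | Kernel $k(\theta)$ | Critical rate $h(r)$ |
|---|---|---|---|
| ID | none | | $r^2$ |
| L | $y\,n_e(y)$ nonincreasing | $\int_0^\theta(1-\cos y)\,dy/y$ | $r^{4/3}(\log r)^{1/3}$ |
| G | $n_e(\sqrt y)$ CM | $1-e^{-\theta^2}$ | $r^{4/3}(\log r)^{-1/3}$ |
| B | $n_e(y)$ CM | $\theta^2/(1+\theta^2)$ | $r^{6/5}$ |
| T | $y\,n_e(y)$ CM | $\log(1+\theta^2)$ | $r(\log r)^{1/2}$ |

In these four classes, $n_e$ is a mixture of dilates of $y^{-1}\mathbf 1_{y<1}$, $e^{-y^2/4}$, $e^{-y}$ and $y^{-1}e^{-y}$, respectively. For the last three this is Bernstein's theorem. Integrating $1-\cos ry$, we obtain measures $m_e$ on $(0,\infty)$ such that
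$$
\psi_0(re)=\int k(rx)\,m_e(dx),\qquad r\ge0. \tag{3}
$$

**Remark 1.** The classes L, G, B and T contain the self-decomposable, type G, Goldie-Steutel-Bondesson and Thorin laws on $\mathbb R^d$, respectively, see Maejima and Rosiński (2002) and Barndorff-Nielsen et al. (2006). The class G also contains the marginals of every subordinated driftless Brownian motion. One has $\mathrm T\subset\mathrm L\cap\mathrm B$ and $\mathrm B\subset\mathrm G$. Our counterexamples are products of symmetric laws on $\mathbb R$, so they belong to the classical classes as well.

## 2. Spectral gaps in the Fourier domain

From a state $u$, the MHRW algorithm proposes $u+z$, where $z$ has a symmetric density $q$, and accepts with probability $1\wedge p(u+z)/p(u)$. We call $q$ *admissible* if it is bounded away from zero near the origin.

A kernel $P$ is *geometrically ergodic* if $\|P^n(u,\cdot)-p\|_{\rm TV}\le M(u)\varrho^n$ with $\varrho<1$ and $M$ finite almost everywhere. For a $p$-reversible $P$, let $\operatorname{gap}(P)$ be one minus the norm of $P$ on the mean-zero functions in $L^2(p)$. Geometric ergodicity implies $\operatorname{gap}(P)>0$. The converse holds for irreducible aperiodic chains, in particular for MHRW with an admissible proposal, see Roberts and Rosenthal (1997) and Roberts and Tweedie (2001). For every nonconstant $f\in L^2(p)$,
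$$
\operatorname{gap}(P)\le\frac1{2\operatorname{Var}_pf}\iint(f(u)-f(v))^2\,P(u,dv)\,p(u)\,du. \tag{4}
$$

The Cheeger constant $\operatorname{Ch}(p)$ is the largest number such that
$$
\operatorname{Ch}(p)\inf_{b\in\mathbb R}\int|f-b|\,p\le\int|\nabla f|\,p
$$
for all bounded Lipschitz $f$. It coincides with the isoperimetric constant of $p$, see Bobkov and Houdré (1997).

The next proposition adapts standard tools. Its first part follows Andrieu et al. (2024), with (2) in place of their smoothness assumption. This matters because $\psi$ need not be differentiable when $\pi$ has heavy tails. The second part is a variant of the drift criterion of Bakry et al. (2008).

**Proposition 1.** *Let $P$ be the MHRW kernel for $p$ with proposal $q$.*

– *(Lower bound) Suppose that $q\ge c_0q_0$ for a symmetric probability density $q_0$. Let $0<a\le\frac12\int e^{-\psi}q_0$, and suppose that $\|q_0-q_0(\cdot-y)\|_{\rm TV}\le a/2$ for $|y|\le\delta$. Then*
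$$
\operatorname{gap}(P)\ge\frac{c_0^2a^2}{256}\min\Big\{1,\frac{\delta\operatorname{Ch}(p)}2\Big\}^2. \tag{5}
$$

– *(Radial growth) Suppose that, for some $c>0$, $C\ge0$ and $R\ge2d/c$,*
$$
\psi(re)-\psi(te)\ge c(r-t)-C,\qquad r\ge t\ge R,\quad|e|=1. \tag{6}
$$
*Then $\operatorname{Ch}(p)$ has a positive lower bound depending only on $d,c,C,R$ and an upper bound for $\psi$ on $\{|u|\le R+1\}$. In particular, $P$ is geometrically ergodic for every admissible $q$.*

– *(Flat regions) Suppose that $\psi(u)=W(u')+\widetilde W(u'')$, where $u'$ consists of the first $j$ coordinates, $1\le j\le d$, and $u''$ of the others. If the oscillation of $W$ on some ball of radius $\rho$ is at most $C$, then*
$$
\operatorname{gap}(P)\le C_j\,e^C\int\big(1\wedge|z|^2/\rho^2\big)\,q(z)\,dz, \tag{7}
$$
*where $C_j$ depends only on $j$.*

*Proof.* By (2), at least one of the points $u\pm z$ satisfies $\psi(u\pm z)-\psi(u)\le\psi(z)$. Hence
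$$
\int\Big(1\wedge\frac{p(u+z)}{p(u)}\Big)q_0(z)\,dz\ge a\qquad\text{for all }u.
$$
If $|u-v|\le\delta$ and $p(u)\ge p(v)$, then both $P(u,\cdot)$ and $P(v,\cdot)$ dominate
$$
c_0\Big(1\wedge\frac{p(w)}{p(u)}\Big)\min\{q_0(w-u),q_0(w-v)\}\,dw.
$$
This measure has mass at least $\varepsilon=c_0a/2$. Thus $\|P(u,\cdot)-P(v,\cdot)\|_{\rm TV}\le1-\varepsilon$, and the same holds for $P^2$.

By Andrieu et al. (2024, Corollary 16), an invariant kernel with this property has conductance $\Phi\ge\frac\varepsilon4\min\{1,\delta\operatorname{Ch}(p)/2\}$. The inequality of Lawler and Sokal (1988), applied to the positive operator $P^2$, gives $\operatorname{gap}(P^2)\ge\Phi^2/2$. Since $\operatorname{gap}(P)\ge\operatorname{gap}(P^2)/2$, we obtain (5).

Under (6), the function $w(r)=r^{d-1}p(re)$ satisfies $w(r)\le e^{C-c(r-t)/2}w(t)$ for $r\ge t\ge R$. So $\int_t^\infty w\le Kw(t)$ with $K=2e^C/c$. Integration along rays then gives $\int|F|\,p\le K\int|\nabla F|\,p$ for every bounded Lipschitz $F$ that vanishes on $\{|u|\le R\}$.

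Take $F=(f-b)\min\{1,(|u|-R)_+\}$, where $b$ is the Lebesgue average of $f$ over $D=\{|u|\le R+1\}$. We get
$$
\int|f-b|\,p\le K\int|\nabla f|\,p+(1+K)\int_D|f-b|\,p.
$$
By the Euclidean $L^1$ Poincaré inequality, the last integral is at most $C_d(R+1)e^{\sup_D\psi}\int_D|\nabla f|\,p$. This bounds $\operatorname{Ch}(p)$ from below. For admissible $q$, apply (5) with $q_0$ uniform on a small ball.

For the last statement, let $u_0'$ be the centre of the ball, and put $f(u)=(1-|u'-u_0'|/\rho)_+$ and $E=\{f>0\}$. Only pairs with a point in $E$ contribute to (4). By reversibility, the double integral is therefore at most $2p(E)\int(1\wedge|z|^2/\rho^2)q(z)\,dz$. Given $E$, the law of $u'$ dominates $e^{-C}$ times the uniform law on the ball. Hence $\operatorname{Var}_pf\ge p(E)e^{-C}/C_j$, and (7) follows. ∎

## 3. Critical decay for geometric ergodicity

### 3.1. Metropolis-Hastings Random Walk

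The following is our main result.

**Proposition 2 (MHRW).** *Fix $d\ge1$, let $\mathcal C$ be one of the classes* ID, L, G, B, T, *and let $h$ be its critical rate.*

– *(Sufficient condition) If $\pi\in\mathcal C$ and*
$$
\liminf_{|u|\to\infty}\frac{-\log|\mathcal F[\pi](u)|}{h(|u|)}>0, \tag{8}
$$
*then MHRW for $p$ is geometrically ergodic for every admissible proposal.*

– *(Sharpness) Let $h_0(r)=o(h(r))$ as $r\to\infty$. There is a symmetric $\pi\in\mathcal C$ with integrable characteristic function such that $|\mathcal F[\pi](u)|\le e^{-h_0(|u|)}$ for all large $|u|$, and MHRW for $p$ is not geometrically ergodic for any symmetric proposal density.*

*Proof.* The positive constants $c,C$ below may change from line to line. They do not depend on $r,t,x,e$ or $n$.

*Step 1: sufficiency in* ID. By (1), condition (8) means that $\Sigma$ is positive definite. Jumps with $|x|>1$ contribute a bounded function to $\psi$. The remaining jumps contribute a smooth function whose gradient has norm at most
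$$
\int_{|x|\le1}|x|\min\{1,|x||u|\}\,\nu(dx)=o(|u|).
$$
So (6) holds, and Proposition 1 applies.

*Step 2: sufficiency in the other classes.* Put $\ell(\theta)=\theta k'(\theta)$. For large $r$, define $s$, $A$ and $v=s\sqrt{Ar}$ as follows.

| Class | $\ell(\theta)$ | $s$ | $A$ | $v$ |
|---|---|---|---|---|
| L | $1-\cos\theta$ | $r$ | $\log r$ | $r^{3/2}(\log r)^{1/2}$ |
| G | $2\theta^2e^{-\theta^2}$ | $r(\log r)^{-1/2}$ | $1$ | $r^{3/2}(\log r)^{-1/2}$ |
| B | $2\theta^2/(1+\theta^2)^2$ | $r^{3/4}$ | $1$ | $r^{5/4}$ |
| T | $2\theta^2/(1+\theta^2)$ | $r^{1/2}$ | $\log r$ | $r(\log r)^{1/2}$ |

In each case,
$$
H:=As^2=v^2/r\asymp h(v). \tag{9}
$$
Each kernel satisfies $0\le\ell(\theta)\le2\min\{1,\theta^2\}$ and $k(\theta)\le\theta^2$. On $[0,1]$, both $k$ and $\ell$ are at least $c\theta^2$. On $[1,\infty)$, we have $k\asymp1$ in G and B, and $k\asymp1+\log\theta$ in L and T.

We claim that
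$$
k(vx)\le C\big[A\,k(sx)+(v/r)^2\,\ell(rx)\big]\qquad\text{for all }x>0. \tag{10}
$$

If $x\le1/r$, then $k(vx)\le(v/r)^2(rx)^2\le C(v/r)^2\ell(rx)$.

If $x\ge1/(2s)$, then $k(sx)\ge k(1/2)>0$. In G and B we have $k(vx)\le1$. In L and T we have $k(vx)\le k(sx)+2\log(v/s)$. In both situations $k(vx)\le CAk(sx)$.

The remaining range $1/r<x<1/(2s)$ is empty in L. In the other classes the second term of (10) suffices:

- In G, $\ell(rx)\ge2r^{-1/4}$, $(v/r)^2=r/\log r$ and $k\le1$.
- In B, $\ell(rx)\ge2r^{-1/2}$, $(v/r)^2=r^{1/2}$ and $k\le1$.
- In T, $\ell(rx)\ge1$, $(v/r)^2=\log r$ and $k(vx)\le\log(1+r\log r)$.

This proves (10).

Now set $\phi(r,e)=r^2e^\top\Sigma e+\int\ell(rx)\,m_e(dx)$. Integrate (10) against $m_e$ and add the Gaussian part. By (8), (9), (3) and (1),
$$
cH\le\psi(ve)\le C\big[A\,\omega(s)+(v/r)^2\phi(r,e)\big]=o(H)+CH\,\frac{\phi(r,e)}r,
$$
uniformly in $e$. Hence $\phi(r,e)\ge cr$ for all large $r$ and all $e$. By Tonelli's theorem, $\psi(re)-\psi(te)=\int_t^r\phi(y,e)\,dy/y$. So (6) holds, and Proposition 1 applies.

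*Step 3: reduction of sharpness to one dimension.* Since $t=o(h(t))$ and $h$ is regularly varying, there is a nonincreasing function $\eta(t)\to0$ such that, for large $t$,
$$
\eta(t)h(t)\ge\max\Big\{t,\sup_{t\le r\le\sqrt d\,t}h_0(r)\Big\}.
$$
We shall take $\psi(u)=\sum_{i=1}^dW(u_i)$, where
$$
W(t)=\sum_{n\ge1}\varepsilon_nx_n^{-2}k(x_n|t|),\qquad\sum_n\varepsilon_n<\infty. \tag{11}
$$
The $n$th term is the exponent of a symmetric Lévy measure of the required type, with second moment $\varepsilon_nk''(0)$. Thus $\psi$ is the exponent of a symmetric law in $\mathcal C$.

It suffices to arrange two properties:

- (a) $W(t)\ge\eta(t)h(t)$ for large $t$.
- (b) $W$ has uniformly bounded oscillation on a sequence of intervals whose lengths tend to infinity.

Property (a) gives the required decay and integrability, because $\psi(u)\ge W(\max_i|u_i|)$. Property (b) and (7) give $\operatorname{gap}(P)=0$ for every $q$.

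*Step 4: sharpness in* L, G, B *and* T. For large $r$, put $x=2\pi/s$. Then $k(vx)\asymp A$, and
$$
x^{-2}k(vx)\ge c\,h(v),\qquad x^{-2}\ell(tx)\le r\quad\text{for }r\le t\le r+\sqrt r. \tag{12}
$$
The first bound follows from (9). For the second, $x^{-2}\ell(tx)$ is at most $(t-r)^2/2$ in L, $2t^2r^{-4\pi^2}$ in G, $2t^{-2}x^{-4}$ in B, and $2x^{-2}$ in T.

Let $\varepsilon_1=1$ and $v_0=1$. Given $\varepsilon_n$, choose $r_n\ge n+1$, with associated $v_n$ and $x_n$, so large that (12) holds and
$$
v_{n-1}\le\frac1{x_n}\le v_n,\qquad\eta(1/x_n)\le\frac{\varepsilon_n}n,\qquad\sum_{j<n}\varepsilon_jx_j^{-2}\le\varepsilon_nr_n.
$$
Then put $\varepsilon_{n+1}=\varepsilon_n/r_n$.

Let $1/x_n\le t\le v_n$. On $[1,\infty)$, the function $k(\theta)/\theta$ is comparable to a decreasing function, while $h(t)/t$ is eventually increasing. Keeping only the $n$th term of (11), we get
$$
\frac{W(t)}{h(t)}\ge c\,\varepsilon_n\frac{x_n^{-2}k(x_nv_n)}{h(v_n)}\ge c\,\varepsilon_n.
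$$
Let $v_n\le t\le1/x_{n+1}$. The function $t^2/h(t)$ is eventually increasing, so the $(n+1)$th term gives
$$
\frac{W(t)}{h(t)}\ge c\,\varepsilon_{n+1}\frac{v_n^2}{h(v_n)}\ge c\,\varepsilon_{n+1}r_n=c\,\varepsilon_n.
$$
In both ranges $\eta(t)\le\varepsilon_n/n$, which proves (a).

For $r_n\le t\le r_n+\sqrt{r_n}$, we separate the terms $j<n$, $j=n$ and $j>n$:
$$
0\le tW'(t)=\sum_j\varepsilon_jx_j^{-2}\ell(x_jt)\le2\varepsilon_nr_n+\varepsilon_nr_n+2t^2\sum_{j>n}\varepsilon_j\le C\varepsilon_nr_n.
$$
Thus $0\le W'\le C\varepsilon_n$ on this interval. So (b) holds with lengths $\min\{\sqrt{r_n},1/\varepsilon_n\}$.

*Step 5: sharpness in* ID. Here we use $k(\theta)=1-\sin\theta/\theta$, which corresponds to uniformly distributed jumps. The construction also works for $k(\theta)=\log(1+\theta^2)$, which we need in Proposition 3.

Put $k_\lambda(\theta)=\lambda^{-2}k(\lambda\theta)$. For either kernel, in the norm of $C^2[1,7]$, we have $k_\lambda\to0$ as $\lambda\to\infty$ and $k_\lambda\to k''(0)\theta^2/2$ as $\lambda\to0$.

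Take $\varepsilon_n=20^{-n}$ and $x_0=1$. Choose $x_n\le\min\{\varepsilon_n^2,x_{n-1}/n\}$ so small that
$$
\eta(1/x_n)\le\frac{\varepsilon_{n+1}}n,\qquad\Big\|\sum_{j<n}20^{n-j}k_{x_j/x_n}\Big\|_{C^2[1,7]}\le\frac1n.
$$
On $[1/x_n,1/x_{n+1}]$ we have $W(t)\ge c\,\varepsilon_{n+1}t^2$, which gives (a) with $h(t)=t^2$. Since $\sum_{j>n}20^{n-j}=1/19$,
$$
\varepsilon_n^{-1}x_n^2\,W(\theta/x_n)\longrightarrow U(\theta):=k(\theta)+\frac{k''(0)}{38}\theta^2\qquad\text{in }C^2[1,7]. \tag{13}
$$

For the first kernel, $U'(\theta)=(\sin\theta-\theta\cos\theta)/\theta^2+\theta/57$, so $U'(3)>0>U'(6)$. For large $n$, the derivative $W'$ therefore vanishes at some $t_n\in(3/x_n,6/x_n)$. Also $|W''|\le C\varepsilon_n$ on $[1/x_n,7/x_n]$. Hence $W$ has bounded oscillation on $\{|t-t_n|\le\varepsilon_n^{-1/2}\}$, which is (b). ∎

**Remark 2.** The counterexamples can be made heavy tailed: adding $|t|^{1/2}$ to $W$ preserves the class and both (a) and (b). In G, B and T they can also be made rotation invariant. There $W(\sqrt{\cdot}\,)$ is a Bernstein function, so $\psi(u)=W(|u|)$ is an exponent in the same class, and (7) applies with $j=d$.

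### 3.2. Metropolis-Adjusted Langevin Algorithm

Assume that $\pi$ has a finite mean, so that $\psi$ is continuously differentiable. MALA with step $\gamma>0$ proposes $y=u-\gamma\nabla\psi(u)+\sqrt{2\gamma}\,Z$, where $Z$ is standard normal. It accepts with probability $1\wedge e^{\mathcal R}$, where
$$
\mathcal R=\Big[\psi(u)-\psi(y)+\tfrac12(y-u)^\top\big(\nabla\psi(u)+\nabla\psi(y)\big)\Big]+\tfrac\gamma4\big(|\nabla\psi(u)|^2-|\nabla\psi(y)|^2\big). \tag{14}
$$
The square bracket vanishes when $\psi$ is quadratic. For this algorithm, the critical rate is $r^2$ in all five classes.

**Proposition 3 (MALA).** *Fix $d\ge1$.*

– *(Sufficient condition) If $\pi$ has a finite mean and $\liminf_{|u|\to\infty}\psi(u)/|u|^2>0$, then MALA for $p$ is geometrically ergodic for all $0<\gamma<2/\|\Sigma\|$.*

– *(Sharpness) Let $h_0(r)=o(r^2)$. There is a symmetric $\pi\in\mathrm T$ with finite variance and integrable characteristic function such that $\psi(u)\ge h_0(|u|)$ for large $|u|$, and MALA for $p$ is not geometrically ergodic for any $\gamma>0$.*

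*Proof.* The first part follows the argument for perturbed quadratic potentials in MASLA (2025, Theorem 4.3). By (1), $\Sigma$ is positive definite, so $\varrho=\|I-\gamma\Sigma\|<1$. As in Step 1, $\nabla\psi_0(u)=o(|u|)$. For bounded $Z$, we thus have $y=(I-\gamma\Sigma)u+o(|u|)$ and
$$
\mathcal R\ge\tfrac\gamma4(1-\varrho^2)|\Sigma u|^2+o(|u|^2).
$$
So the rejection probability tends to zero as $|u|\to\infty$. For $V(u)=1+|u|$, this gives $PV\le(\varrho+o(1))V$. The function $PV$ is locally bounded. Compact sets are small, because accepted moves have a positive continuous density. The drift criterion of Meyn and Tweedie (1993, Theorem 15.0.1) now yields geometric ergodicity.

For the second part, take $\psi(u)=\sum_iW(u_i)$ from Steps 3 and 5, with $h(r)=r^2$ and $k(\theta)=\log(1+\theta^2)$. The limit in (13) satisfies
$$
U'(\theta)>0,\qquad U''(\theta)=\frac{2(1-\theta^2)}{(1+\theta^2)^2}+\frac2{19}<0\qquad\text{on }[2,3].
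$$

Consider one coordinate $t=\theta/x_n$ with $\theta\in[2,3]$. The estimates below are uniform in $\theta$ and in bounded $Z$. We have $W'(t)\asymp\varepsilon_n/x_n\to\infty$. The proposed increment is therefore $\Delta=-\gamma W'(t)(1+o(1))$, and $x_n\Delta\to0$. By (13), $W''=\varepsilon_n(U''(\theta)+o(1))$ between $t$ and $t+\Delta$.

This coordinate thus contributes $o(\varepsilon_n\Delta^2)$ to the square bracket in (14). Its total contribution to $\mathcal R$ is
$$
\tfrac12\gamma^2\varepsilon_nW'(t)^2\big(U''(\theta)+o(1)\big)\le-c\,\varepsilon_n^3x_n^{-2}\le-c/\varepsilon_n.
$$
Hence the acceptance probability tends to zero uniformly on the cubes $E_n=[2/x_n,3/x_n]^d$. Since $p(E_n)\to0$, taking $f=\mathbf 1_{E_n}$ in (4) gives $\operatorname{gap}(P)=0$. ∎

With $h_0(r)=r^{3/2}$, we obtain a law for which MHRW is geometrically ergodic for every admissible proposal, while MALA fails to be so for every step size.

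## 4. Speed of convergence for jump diffusions

By Proposition 2, a nondegenerate Gaussian component makes MHRW geometrically ergodic whatever the jumps are. We now ask whether it also controls the speed. After a linear change of variables, assume that
$$
\Sigma=I,\qquad M:=\int xx^\top\nu(dx)\preceq\kappa I. \tag{15}
$$
Then $(1-\kappa)I\preceq\nabla^2\psi\preceq(1+\kappa)I$. So $p$ is log-concave if $\kappa\le1$, and a Lévy measure with a single atom shows that this can fail for every $\kappa>1$.

Let $\Gamma(d,\kappa)$ be the infimum, over all laws satisfying (15), of the gap of MHRW with proposal $\mathcal N(0,I/d)$. Taking $\nu=0$ and $f(u)=u_1$ in (4) gives $\Gamma(d,\kappa)\le1/(2d)$. Put
$$
\kappa_*=-\Big(\min_{\theta>0}\frac{\sin\theta}\theta\Big)^{-1}=4.603\ldots,\qquad\kappa_0=\frac{2\kappa_*}{1+\kappa_*}=1.643\ldots
$$

**Proposition 4.**

– *(Fixed dimension) For every $d\ge1$, we have $\Gamma(d,\kappa)>0$ if and only if $\kappa<\kappa_*$.*

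– *(High dimension) Let $\kappa<\kappa_0$, $\beta=1-\kappa/\kappa_*$ and $\lambda=\min\{\beta,\beta+1-\kappa\}>0$. Under (15),*
$$
\lambda\operatorname{Var}_pf\le\int|\nabla f|^2p \tag{16}
$$
*for all Lipschitz $f$. Moreover, $\Gamma(d,\kappa)\ge c(\kappa)/d$ for all $d$, with $c(\kappa)>0$.*

*Proof.* Since $\psi(z)\le(1+\kappa)|z|^2/2$, Jensen's inequality allows us to apply (5) with $q_0=q$, $c_0=1$ and $a=\frac12e^{-(1+\kappa)/2}$. By Pinsker's inequality we may take $\delta=a/\sqrt d$. Hence
$$
\operatorname{gap}(P)\ge c(\kappa)\min\{1,\operatorname{Ch}(p)^2/d\}. \tag{17}
$$

Let $\kappa<\kappa_*$ and $\beta=1-\kappa/\kappa_*$. The inequality $\theta\sin\theta\ge-\theta^2/\kappa_*$ gives $u^\top\nabla\psi(u)\ge\beta|u|^2$. So (6) holds with $c=\beta$, $C=0$ and $R=2d/\beta$. Proposition 1 and (17) show that $\Gamma(d,\kappa)>0$.

Let $\kappa\ge\kappa_*$, and let $\nu$ have a single atom of mass $\kappa_*x^{-2}$ at $(x,0,\ldots,0)$, where $x>0$. The first coordinate has potential $W(t)=t^2/2+\kappa_*x^{-2}(1-\cos xt)$. If $\theta_*$ minimises $\sin\theta/\theta$, then $W'$ and $W''$ both vanish at $\theta_*/x$. Also $|W'''|\le\kappa_*x$. So the oscillation of $W$ within distance $x^{-1/3}$ of that point is at most $\kappa_*/3$. Letting $x\to0$ in (7) gives $\Gamma(d,\kappa)=0$.

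To prove (16), we represent $p$ as a mixture of even log-concave measures and treat odd and even functions separately. This use of parity comes from Cordero-Erausquin et al. (2004), and Barthe and Klartag (2020) combined it with mixtures. Write
$$
\psi(u)=\tfrac12u^\top Qu+\int w(x^\top u)\,\nu(dx),\qquad Q=I-\frac M{\kappa_*}\succeq\beta I,\qquad w(\theta)=\frac{\theta^2}{2\kappa_*}+1-\cos\theta.
$$
By the definition of $\kappa_*$, we have $w'\ge0$ on $(0,\infty)$. Take a Poisson process of points $(x,b)\in\mathbb R^d\times(0,\infty)$ with intensity $\nu(dx)\,w'(b)\,db$. Let $K$ be the intersection of the slabs $\{u:|x^\top u|\le b\}$. Then $K$ is convex and symmetric, and $\mathsf P(u\in K)=\exp(-\int w(x^\top u)\,\nu(dx))$. Therefore
$$
e^{-\psi(u)}=\mathsf E\big[\mathbf 1_K(u)\,e^{-u^\top Qu/2}\big].
$$

Each component of positive mass is even and $\beta$-strongly log-concave. By Brascamp and Lieb (1976), it satisfies the Poincaré inequality with constant $1/\beta$. An odd function has mean zero under every component, so averaging gives
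$$
\beta\|g\|^2\le\|\nabla g\|^2\qquad\text{for odd }g\in C_c^\infty, \tag{18}
$$
where the norms are those of $L^2(p)$.

Let $\mathcal L=\Delta-\nabla\psi^\top\nabla$ and $f\in C_c^\infty$. If $f$ is odd, then (18) and $\|\nabla f\|^2\le\|f\|\,\|\mathcal Lf\|$ give $\|\mathcal Lf\|^2\ge\beta\|\nabla f\|^2$. If $f$ is even, then each $\partial_if$ is odd, and Bochner's formula gives
$$
\|\mathcal Lf\|^2=\sum_i\|\nabla\partial_if\|^2+\int\nabla f^\top(\nabla^2\psi)\nabla f\;p\ge(\beta+1-\kappa)\|\nabla f\|^2.
$$
The odd and even parts of $f$ are orthogonal for both quadratic forms. So $\|\mathcal Lf\|^2\ge\lambda\|\nabla f\|^2$ for all $f\in C_c^\infty$. This is equivalent to (16), see Bakry et al. (2014, Proposition 4.8.3).

Finally, $\nabla^2\psi\succeq-I$ because $\kappa<2$. Under this bound, (16) implies
$$
\lambda\le\max\big\{\tfrac{21}{10}\operatorname{Ch}(p),\tfrac{22}5\operatorname{Ch}(p)^2\big\},
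$$
see De Ponti and Mondino (2021, Corollary 1.2). Thus $\operatorname{Ch}(p)$ is bounded below in terms of $\kappa$ alone, and (17) completes the proof. ∎

**Remark 3.** The lower bounds extend to heavy tailed laws. Adding a compound Poisson component of intensity $\lambda_0$ changes $\psi$ by a function with values in $[0,2\lambda_0]$, whatever the jump distribution is. This reduces $a$ and $\operatorname{Ch}(p)$ by at most a factor $e^{2\lambda_0}$.

## 5. Examples

### 5.1. Laws with many small jumps

A standard smoothness assumption, going back to Orey (1968), is that
$$
\int_{|e^\top x|\le\varepsilon}(e^\top x)^2\,\nu(dx)\ge c\,\varepsilon^{2-\alpha}
$$
for all unit vectors $e$ and all small $\varepsilon$. Since $1-\cos\theta\ge\theta^2/3$ on $[-1,1]$, it implies $\psi(u)\ge c|u|^\alpha/3$ for large $|u|$. Comparing $r^\alpha$ with the critical rates in Proposition 2 gives the following.

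**Corollary 1.** *Let $0<\alpha\le2$. The condition $\liminf_{|u|\to\infty}\psi(u)/|u|^\alpha>0$ guarantees geometric ergodicity of MHRW with admissible proposals throughout*

- ID *if and only if $\alpha=2$;*
- L *if and only if $\alpha>4/3$;*
- G *if and only if $\alpha\ge4/3$;*
- B *if and only if $\alpha\ge6/5$;*
- T *if and only if $\alpha>1$.*

In contrast to Belomestny and Iosipoi (2019, Corollary 2), no scaling limit of the Lévy density and no condition on the acceptance regions are needed.

### 5.2. Stable and tempered stable distributions

Let $\Sigma=0$ and $0<\alpha<2$. In polar coordinates $x=y\xi$, let
$$
\nu(dx)=y^{-1-\alpha}\tau(y,\xi)\,dy\,\Lambda(d\xi).
$$
Here $\Lambda$ is a finite measure on the sphere whose support spans $\mathbb R^d$, and $\tau\ge0$ is nonincreasing in $y$ with $\tau(0+,\xi)=1$. This covers all non-Gaussian stable laws not supported on a hyperplane, as well as products of CGMY laws with a common index $Y=\alpha$. For these regular Lévy measures, exponential decay is enough.

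**Corollary 2.**

– *($\alpha\ge1$) MHRW for $p$ is geometrically ergodic for every admissible proposal.*

– *($\alpha<1$) MHRW for $p$ is not geometrically ergodic for any symmetric proposal density.*

*Proof.* A change of variables gives
$$
r^{-\alpha}\psi(re)=\iint\big(1-\cos(y\,\xi^\top e)\big)\,y^{-1-\alpha}\,\tau(y/r,\xi)\,dy\,\Lambda(d\xi),
$$
which is nondecreasing in $r$. For $r\ge1$ it is at least $c=\min_{|e|=1}\psi(e)>0$, so $p$ is well defined. If $\alpha\ge1$, then $\psi(re)-\psi(te)\ge c(r^\alpha-t^\alpha)\ge c(r-t)$ for $r\ge t\ge1$. This is (6).

Let $\alpha<1$. By Fubini's theorem, there is a unit vector $e$ with $\Lambda(e^\perp)=0$. The map $z\mapsto1-e^{ix^\top z}$ is continuous into $L^1(\nu)$, and
$$
\psi(re+z)-\psi(re)=\operatorname{Re}\int e^{irx^\top e}\big(1-e^{ix^\top z}\big)\,\nu(dx).
$$
By the Riemann-Lebesgue lemma in $y$ and dominated convergence in $\xi$, this tends to zero as $r\to\infty$. By the continuity just noted, the convergence is uniform for $z$ in compact sets. So $\psi$ has oscillation at most one on arbitrarily large balls, and (7) applies with $j=d$. ∎

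This settles the status of the two Fourier-domain MHRW chains simulated by Belomestny and Iosipoi (2019). The chain for the Cauchy distribution is geometrically ergodic. The chain for the CGMY model with $Y=1/2$ is not, since exponential damping only changes the tempering parameters.

## 6. Discussion

We have determined which decay of the characteristic function guarantees geometric ergodicity in the Fourier domain, for both algorithms and in every dimension. For MHRW the answer depends on the shape of the Lévy measure and requires no assumption on its tails. The critical rates describe the worst case in each class. As Corollary 2 shows, an individual law may behave well below the critical rate.

One quantitative question remains open. For jump diffusions with $\kappa_0\le\kappa<\kappa_*$, we have proved that $\Gamma(d,\kappa)>0$, but not that it has order $1/d$.
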